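# A Sharp Bound on the Loss of Affine Strategies in Stochastic Differential Teams of Controllers and Decentralized Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon linear-quadratic-Gaussian team in continuous time. Controllers steer a diffusion, and each of several filters estimates the signal carried by its own noisy observation. The initial state is deterministic, every state noise enters together with a control, and each controller observes its own noisy input. The controls affect what the filters learn, so the information structure is in general not partially nested.

We prove that the infimum of the cost over affine strategies is at most $(1+\sqrt{\kappa_R\kappa_\Lambda})/2$ times the infimum over all strategies. Here $\kappa_R$ and $\kappa_\Lambda$ bound the condition numbers, over directions and time, of the individual control and estimation weights. The factor does not depend on the plant, the horizon or the size of the team, and it is sharp for every pair $(\kappa_R,\kappa_\Lambda)$. When both numbers equal one, there is exactly one person-by-person optimal strategy, and it is affine and team optimal.

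**Index Terms.** Team Games, Decentralized Filtering, Signalling, Affine Strategies, Person-by-Person Optimality.

## I. Introduction

We determine how much a team can lose by using affine strategies when some of its members control a linear diffusion and the others filter it. The question comes from the framework of Charalambous and Ahmed [1], in which a decision maker (DM) may be a controller or an estimator. Their linear-quadratic examples are teams of controllers or teams of filters. They argue that convexity makes person-by-person optimality sufficient for team optimality, and they ask whether the optimal local filters are of Kalman type [1, Sections IV-B and VI].

A quadratic Gaussian team of filters alone is static, as in Radner's theory [2]. A team with both kinds of DM is different, because a controller can make the state easier to estimate, for instance by steering it towards a lattice.

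Affine strategies are optimal for partially nested linear-quadratic-Gaussian (LQG) teams [3]. Otherwise they may be suboptimal [4], even by an unbounded factor [5]. They remain optimal for certain two-stage pay-offs [6], and Lu and Li recently found the exact parameter region in which they solve Witsenhausen's scalar problem [7]. Constant-factor guarantees are known for that problem, using quantization [8]. They are also known for a scalar discrete-time plant with two controllers, where linear strategies suffice if the dynamics are slow [9]. In continuous time, Babichenko shows that linear equilibria of LQG games with private signals withstand nonlinear unilateral deviations [10]. For a team, this gives only person-by-person optimality. We know of no earlier bound for teams of controllers and filters that is sharp and uniform in the dimensions and the number of DMs.

We work with a deterministic initial state, controls that enter with the state noise, controllers that observe their own noisy inputs, and a separate quadratic weight for each DM. For this model, stated in Section II, we establish the following.

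**(a)** Affine strategies lose at most the factor $(1+\sqrt{\kappa_R\kappa_\Lambda})/2$, at every strength of coupling (Theorem 1).

**(b)** If $\kappa_R=\kappa_\Lambda=1$, the person-by-person optimal strategy is unique, affine and team optimal. It is characterized by an operator fixed point equation (Theorem 2).

**(c)** The factor in (a) is sharp, already for one scalar controller and one scalar filter. Whenever $\kappa_R\kappa_\Lambda>1$, some such team has a person-by-person optimal strategy that is not team optimal (Theorem 3).

In case (b), the formulas of Föllmer [11] and Duncan [12] turn the pay-off into a combination of entropies and second moments. Equality of the affine and unrestricted values is then a Gaussian extremality statement of Brascamp–Lieb type [13]–[15], and we do not claim that underlying inequality as new. Lehec derived such inequalities from stochastic control [16]. Our proof of (b) uses Fisher information, in the spirit of [17], and it classifies all person-by-person optima, not only the minimizers.

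For general weights the pay-off is no longer such a combination, and comparison with scalar weights gives only the factor $\max\{\kappa_R,\kappa_\Lambda\}$. To obtain (a), we condition a nonlinear strategy on increasingly accurate auxiliary Gaussian observations, as in stochastic localization [18], [19]. Each observation solves an information bottleneck problem [20]. We stop at a random stage, a device familiar from competitive analysis [21], and replace the conditional law by a Gaussian one.

Section II formulates the team problem, and Section III reduces it to finite dimensions. Section IV proves (a) and (b). Section V proves (c) and solves an example. Section VI lists open questions.

## II. Stochastic Differential Teams of Controllers and Filters

### A. Distributed System and Information Structures

The team consists of $K\ge1$ controllers, indexed by $m$, and $N\ge1$ filters, indexed by $i$. On $[0,T]$,

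$$dz^m(t)=u^m_t\,dt+dW^m(t),\qquad z^m(0)=0,\tag{1}$$

$$dx(t)=A(t)x(t)\,dt+\sum_{m}G_m(t)\,dz^m(t),\qquad x(0)=x_0,\tag{2}$$

$$dy^i(t)=s^i(t)\,dt+dB^i(t),\qquad s^i(t)=C_i(t)x(t),\qquad y^i(0)=0.\tag{3}$$

All processes have arbitrary finite dimensions, and $W^m,B^i$ are standard Brownian motions.

Controller $m$ chooses $u^m$ as a progressively measurable functional of its noisy input $z^m$. The choice is admissible if (1) has a weak solution with $\mathbb E\int_0^T|u^m_t|^2dt<\infty$. The law of that solution is unique by Girsanov's theorem. We take $z^1,\dots,z^K,B^1,\dots,B^N$ to be independent. Filter $i$ chooses an estimate $v^i$ of $s^i$ as a progressively measurable functional of $y^i$.

A strategy is *affine* if every action has the form
$$k_0(t)+\int_0^t k(t,\tau)\,d\omega(\tau),$$
where $\omega$ is the path observed by that DM and $k_0,k$ are deterministic and square integrable. Affine controls are admissible, and they give strong Gaussian solutions of (1).

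### B. Pay-off Functional and Optimality Criteria

Write $|v|_Q^2=\langle v,Qv\rangle$. The team minimizes

$$J=\frac12\,\mathbb E\Big\{\int_0^T\Big(|x|_H^2+\sum_m|u^m|_{R_m}^2+\sum_i|v^i-s^i|_{\Lambda_i}^2\Big)dt+|x(T)|_{H_T}^2\Big\}.\tag{4}$$

**Assumptions 1.**

**(A1)** The initial state $x_0$ is deterministic. All coefficients are deterministic, bounded and measurable. The weights are symmetric, and $H(t),H_T\succeq0$.

**(A2)** There are constants $r_m,\lambda_i>0$ and $\kappa_R,\kappa_\Lambda\ge1$ such that, for all $t,m,i$,
$$r_mI\preceq R_m(t)\preceq\kappa_Rr_mI,\qquad \lambda_iI\preceq\Lambda_i(t)\preceq\kappa_\Lambda\lambda_iI.$$

No relation among the numbers $r_m,\lambda_i$ is imposed. We call the weights *matched* if $\kappa_R=\kappa_\Lambda=1$.

**Problem 1 (Team Optimality).** Let $J^o$ be the infimum of (4) over admissible strategies. A strategy attaining $J^o$ is team optimal. Compare $J^o$ with the infimum $J^{\rm aff}$ over affine strategies.

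**Problem 2 (Person-by-Person Optimality).** Find the admissible strategies of finite cost that no single DM can improve while the functionals used by the others stay fixed.

**Remark 1.** If $K=1$ and $G_1$ has a bounded left inverse, observing $z^1$ is equivalent to observing $x$. If (2) consists of $K$ dynamically decoupled subsystems of this kind, controller $m$ has local state feedback, while the observations and the state cost may couple all subsystems. If all $u^m$ and $y^i$ are scalar and $R_m,\Lambda_i$ are constant, the weights are matched, whatever the order of the plant.

Unlike in [1], the controllers have no separate measurement noise. We use no result of [1].

## III. Entropy Representation and Finite-Dimensional Reduction

We write $\mathbb W$ for Wiener measure, $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathsf h$ for differential entropy. We use four known facts.

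**(K1)** [11], [16]. The law $\mu^m$ of $z^m$ under an admissible control satisfies $D(\mu^m\|\mathbb W)=\frac12\mathbb E\int_0^T|u^m|^2dt$. Conversely, every law with finite relative entropy is generated by an admissible control, which is unique $dt\times d\mu^m$-a.e.

**(K2)** [12], [22], [23, Ch. 7]. Let $y=B+\int_0^\cdot s$, where $s$ is independent of $B$ and $\mathbb E\int_0^T|s|^2dt<\infty$. Let $P$ be the law of $y$, and let $\hat s(t,y)$ be the conditional mean of $s(t)$ given $y$ on $[0,t]$. Then $P$ is equivalent to $\mathbb W$. For deterministic $k\in L^2$, the law $P_k$ of $B+\int_0^\cdot k$ satisfies
$$D(P_k\|P)=\frac12\,\mathbb E_{P_k}\int_0^T|k(t)-\hat s(t,y)|^2dt.$$
Averaging over the signal gives $I(s;y)=\frac12\mathbb E\int_0^T|s-\hat s|^2dt$.

**(K3)** [24], [23, Ch. 7]. If $\mu^m$ in (K1) is Gaussian, its control is affine. If $s$ in (K2) is Gaussian, $\hat s$ is affine.

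**(K4)** [25]. If $\eta$ is real with finite variance and $\xi$ is an independent standard Gaussian variable, then $\varepsilon^{-1}I(\eta;\sqrt\varepsilon\,\eta+\xi)\to\frac12\operatorname{Var}\eta$ as $\varepsilon\downarrow0$. The conditional version follows by dominated convergence.

Let $\mathbb H_m$ be the $L^2$ space of deterministic inputs of controller $m$, and let $\mathbb H=\bigoplus_m\mathbb H_m$. Put $Z(h)=\int_0^T\langle h,dz\rangle$ for $h\in\mathbb H$. With $s^0=(H^{1/2}x(\cdot),H_T^{1/2}x(T))$, the state cost is $q=\frac12|s^0|^2$. Solving (2) gives

$$\langle k,s^i\rangle=\langle k,\bar s^i\rangle+Z(L_i^*k),\qquad i=0,\dots,N,\tag{5}$$

with deterministic $\bar s^i$ and Hilbert–Schmidt operators $L_i$ on $\mathbb H$.

Let $\mathcal P$ be the set of product laws $\mu=\bigotimes_m\mu^m$ with $D(\mu\|\mathbb W)<\infty$. For a bounded weight $Q(\cdot)\succeq0$, define
$$\mathcal U_m^Q(\mu)=\frac12\mathbb E_\mu\int_0^T|u^m|_Q^2\,dt,\qquad \mathcal E_i^Q(\mu)=\frac12\mathbb E_\mu\int_0^T|s^i-\hat s^i|_Q^2\,dt.$$
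Both are linear in $Q$. Conditional means are optimal filters, so $J^o=\inf_{\mu\in\mathcal P}J(\mu)$, where
$$J(\mu)=\mathbb E_\mu q+\sum_m\mathcal U_m^{R_m}(\mu)+\sum_i\mathcal E_i^{\Lambda_i}(\mu).$$

For a $z^m$-adapted process $\phi$ and a filter strategy $v$, put
$$\Theta_\phi=\int_0^T\langle Q\phi,dz^m\rangle-\frac12\int_0^T|\phi|_Q^2\,dt,\qquad \Psi_v=\frac12\,\mathbb E\Big[\int_0^T|s^i-v|_Q^2\,dt\ \Big|\ z\Big].$$
If $\phi$ is square integrable under $\mu$, then $\mathbb E_\mu\Theta_\phi=\mathcal U_m^Q(\mu)-\frac12\mathbb E_\mu\int_0^T|u^m-\phi|_Q^2dt$. Hence

$$\mathcal U_m^Q(\mu)=\sup_\phi\mathbb E_\mu\Theta_\phi,\qquad \mathcal E_i^Q(\mu)=\inf_v\mathbb E_\mu\Psi_v.\tag{6}$$

Bounded simple $\phi$ and bounded $v$ suffice in (6).

Call a functional of $z$ *quadratic* if it lies in the sum of the Wiener chaoses of orders $0,1,2$. It then has an exponential moment under $\mathbb W$. It is therefore integrable under every $\mu\in\mathcal P$, by the inequality

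$$pF\le p\log^+p+e^F,\qquad p,F\ge0.\tag{7}$$

Fix an orthonormal basis $(e^m_k)$ of each $\mathbb H_m$. For $n\ge1$, let $X^m=(Z(e_k^m))_{k\le n}$ and $X=(X^1,\dots,X^K)$. Let $\mathcal P_n\subset\mathcal P$ consist of the laws whose density with respect to $\mathbb W$ is a function of $X$.

**Lemma 1.** *Under Assumptions 1, $J^o=\inf_n\inf_{\mu\in\mathcal P_n}J(\mu)$.*

*Proof.* Let $\mu\in\mathcal P$ have density $p$. Let $\mu_n\in\mathcal P_n$ have density $p_n=\mathbb E_{\mathbb W}[p\,|X]$. Then $p_n\to p$ a.s., and $(p_n\log^+p_n)$ is uniformly integrable by Jensen's inequality. By (7), $\mathbb E_{\mu_n}F\to\mathbb E_\mu F$ whenever $|F|$ has an exponential moment under $\mathbb W$.

This applies to $q$, to $\Psi_v$ for bounded $v$, and to $\Theta_\phi$ for bounded simple $\phi$. By (6),
$$\limsup_n\mathcal E_i^Q(\mu_n)\le\mathcal E_i^Q(\mu),\qquad \liminf_n\mathcal U_m^Q(\mu_n)\ge\mathcal U_m^Q(\mu).$$
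Apply the second inequality with $Q=\kappa_Rr_mI-R_m$. Since $\mathcal U_m^I(\mu_n)\le\mathcal U_m^I(\mu)$ by (K1) and Jensen's inequality, we obtain $\limsup_n\mathcal U_m^{R_m}(\mu_n)\le\mathcal U_m^{R_m}(\mu)$. Thus $\limsup_nJ(\mu_n)\le J(\mu)$. ∎

For a matrix $M\succeq0$, define the auxiliary observation
$$S_M=M^{1/2}X+\xi,$$
where $\xi$ is an independent standard Gaussian vector.

**Lemma 2.** *For each $n$ there are matrices $\Gamma_i\succeq0$ and constants $c_i\ge0$ such that, for all $\mu\in\mathcal P_n$,*

$$\mathcal U_m^I(\mu)=\tfrac12\mathbb E|X^m|^2+\tfrac n2\log2\pi-\mathsf h(X^m),\qquad \mathcal E_i^I(\mu)=I(X;S_{\Gamma_i})+c_i.\tag{8}$$

*Proof.* The first formula follows from (K1). For the second, write
$$y^i=\sum_{m}\sum_{k\le n}X_k^m\int_0^\cdot L_ie_k^m+\zeta,\qquad \zeta=B^i+\int_0^\cdot s^\perp.$$
Under every $\mu\in\mathcal P_n$, the pair $(s^\perp,B^i)$ is independent of $X$ and has the same Gaussian law. By (K2) and the chain rule, $\mathcal E_i^I(\mu)=I(X;y^i)+c_i$ with $c_i=I(s^\perp;\zeta)$.

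The law of $\zeta$ is equivalent to $\mathbb W$, so the paths $\int_0^\cdot L_ie_k^m$ belong to its Cameron–Martin space. Let $\Gamma_i$ be their Gram matrix in that space. By the Cameron–Martin formula, $y^i$ has a sufficient statistic for $X$ with conditional law $\mathcal N(\Gamma_iX,\Gamma_i)$. Hence $I(X;y^i)=I(X;S_{\Gamma_i})$. ∎

## IV. Performance and Optimality of Affine Strategies

### A. The Bound for General Weights

Fix $\mu\in\mathcal P_n$. Then $X$ has finite second moments and finite differential entropy. Put
$$\iota(M)=I(X;S_M),\qquad V(M)=\mathbb E\operatorname{Cov}(X\,|S_M)\succ0.$$
Observing $S_M$ and $S_{M'}$ with independent noises is equivalent to observing $S_{M+M'}$. Linear estimation of the residual $X-\mathbb E[X|S_M]$ and the Gaussian maximum entropy bound give

$$V(M+M')\preceq\big(V(M)^{-1}+M'\big)^{-1},\qquad 0\le\iota(M+M')-\iota(M)\le\tfrac12\log\det\big(I+M'V(M)\big).\tag{9}$$

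Let $\mathcal M$ be the set of positive semidefinite matrices that are block diagonal with respect to $X^1,\dots,X^K$. For $M\in\mathcal M$, the pairs $(X^m,S_M^m)$ are independent and $V(M)$ is block diagonal. The inequalities (9) also hold for each block separately. Define

$$a(M)=\sum_mr_mI(X^m;S_M^m),\qquad b(M)=\sum_i\lambda_i\big[\iota(M+\Gamma_i)-\iota(M)\big],$$

$$g(V)=\frac12\sum_mr_m\log\det(2\pi eV_{mm}),\qquad f(V)=\frac12\sum_i\lambda_i\log\det(I+\Gamma_iV),$$

$$\alpha(M)=g(V(M))-\sum_mr_m\mathsf h(X^m|S_M^m),\qquad \beta(M)=f(V(M))-b(M).$$

The quantities $\alpha$ and $\beta$ are nonnegative. They measure how far the inputs and the observations, respectively, are from being Gaussian once $S_M$ is known. Note that

$$\alpha(M)=g(V(M))+a(M)-\sum_mr_m\mathsf h(X^m).\tag{10}$$

The next lemma turns any auxiliary observation into a bound on the affine value.

**Lemma 3.** *Under Assumptions 1, $J(\mu)\ge\alpha(0)+b(0)$. Moreover, for every $M\in\mathcal M$,*

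$$J^{\rm aff}-J(\mu)\le\Xi(M):=\kappa_Ra(M)-\alpha(M)+\kappa_\Lambda\beta(M)-\big[b(0)-b(M)\big].\tag{11}$$

*Proof.* Write $S=S_M$. Let $\mu_S$ be the conditional law of $z$ given $S$, which belongs to $\mathcal P_n$ a.s. Let $\nu_S\in\mathcal P_n$ be the law under which $X$ is Gaussian with mean $\mathbb E[X|S]$ and covariance $V(M)$. By (K3), $J^{\rm aff}\le\mathbb EJ(\nu_S)$. Also $\mathbb E\int q\,d\nu_S=\int q\,d\mu$, because the averaged first and second moments agree.

We claim that, for every $Q\succeq0$,

$$\mathbb E\,\mathcal U_m^Q(\mu_S)\ge\mathcal U_m^Q(\mu),\qquad \mathbb E\,\mathcal E_i^Q(\mu_S)\le\mathcal E_i^Q(\mu),\tag{12}$$

$$\mathbb E\,\mathcal U_m^Q(\mu_S)\ge\mathbb E\,\mathcal U_m^Q(\nu_S),\qquad \mathbb E\,\mathcal E_i^Q(\mu_S)\le\mathbb E\,\mathcal E_i^Q(\nu_S).\tag{13}$$

The inequalities (12) follow from (6) and $\mu=\mathbb E\mu_S$.

For (13), let $\phi_S$ and $v_S$ be the affine control and filter of $\nu_S$. The laws $\nu_S$ are translates of one Gaussian law, so the kernels of $\phi_S$ and $v_S$ do not depend on $S$. Thus $\Theta_{\phi_S}$ and $\Psi_{v_S}$ are quadratic functionals whose second-order parts do not depend on $S$. The $\mathbb W$-conditional expectation of either one given $X$ is a polynomial $\pi_S(X)$ of degree at most two, with a fixed Hessian $\Pi$. Therefore
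$$\int\pi_S\,d\mu_S-\int\pi_S\,d\nu_S=\tfrac12\operatorname{tr}\Pi\big(\operatorname{Cov}(X|S)-V(M)\big),$$
which has mean zero. Since $\phi_S$ and $v_S$ attain the extrema in (6) for $\nu_S$, and are competitors for $\mu_S$, we obtain (13).

The four nonnegative differences in (12) and (13) are linear in $Q$, hence monotone in $Q$. By (A2) we may compare them with their values at $Q=I$, which are given by (8):

$$\sum_m\big[\mathbb E\,\mathcal U_m^{R_m}(\mu_S)-\mathcal U_m^{R_m}(\mu)\big]\le\kappa_Ra(M),$$

$$\sum_m\mathbb E\big[\mathcal U_m^{R_m}(\mu_S)-\mathcal U_m^{R_m}(\nu_S)\big]\ge\alpha(M),$$

$$\sum_i\big[\mathcal E_i^{\Lambda_i}(\mu)-\mathbb E\,\mathcal E_i^{\Lambda_i}(\mu_S)\big]\ge b(0)-b(M),$$

$$\sum_i\mathbb E\big[\mathcal E_i^{\Lambda_i}(\nu_S)-\mathcal E_i^{\Lambda_i}(\mu_S)\big]\le\kappa_\Lambda\beta(M).$$

Together these give (11). At $M=0$, the second of them shows that the control cost of $\mu$ is at least $\alpha(0)$. By (8), its estimation cost is at least $b(0)$. ∎

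It remains to choose $M$. For $\theta>0$, say that a block diagonal $V\succ0$ has property $(P_\theta)$ if
$$\sum_i\lambda_i\big[V-(V^{-1}+\Gamma_i)^{-1}\big]_{mm}\preceq\theta r_mV_{mm}\qquad\text{for all }m.$$

**Lemma 4.**

1. *If $M\preceq M'$ in $\mathcal M$, then $V(M')\preceq V(M)$, $a(M')\ge a(M)$ and $\alpha(M')\le\alpha(M)$.*
2. *For $M_0\in\mathcal M$ and $\theta>0$, the function $\theta a+b$ attains its minimum on $\{M\in\mathcal M:M\succeq M_0\}$. At every minimizer, $V(M)$ has property $(P_\theta)$.*
3. *If $V$ has property $(P_\theta)$ and $V'$ is block diagonal with $0\prec V'\preceq V$, then $f(V)-f(V')\le\theta\,[g(V)-g(V')]$.*

*Proof.* 1. The first two assertions follow from (9). Applying (9) blockwise also gives
$$a(M')-a(M)\le\frac12\sum_mr_m\log\det\big(I+(M'-M)_{mm}V(M)_{mm}\big)\le g(V(M))-g(V(M')).$$
The third assertion now follows from (10).

2. By (9), $\iota$ is monotone and $\iota(M+\varepsilon I)-\iota(M)\le\frac\varepsilon2\operatorname{tr}V(0)$. The same holds blockwise, so $a$ and $b$ are continuous. Since $\alpha\ge0$ and $V(M)\preceq(V(0)^{-1}+M)^{-1}$, identity (10) shows that $a(M)\to\infty$ as $\|M\|\to\infty$. As $b\ge0$, a minimizer $M$ exists.

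Let $w$ be a vector supported in block $m$, and compare $M$ with $M+\varepsilon ww^*$. By (K4),
$$\theta r_m\langle w,V(M)w\rangle+\sum_i\lambda_i\big\langle w,[V(M+\Gamma_i)-V(M)]w\big\rangle\ge0.$$
Bounding $V(M+\Gamma_i)$ by (9) gives $(P_\theta)$.

3. Write $V=FF^*$ and $V'=Fe^{-E}F^*$, with $F$ block diagonal and $E\succeq0$ diagonal. Put $\tilde\Gamma_i=F^*\Gamma_iF$. Property $(P_\theta)$ becomes

$$\sum_i\lambda_i\big[(I+\tilde\Gamma_i)^{-1}\tilde\Gamma_i\big]_{mm}\preceq\theta r_mI.\tag{14}$$

Expansion in principal minors writes $\det(I+\tilde\Gamma_ie^{-tE})$ as a nonnegative combination of exponentials in $t$. Its logarithm is therefore convex, a standard fact in Brascamp–Lieb theory. The tangent inequality at $t=0$ gives
$$f(V)-f(V')\le\frac12\sum_i\lambda_i\operatorname{tr}\big((I+\tilde\Gamma_i)^{-1}\tilde\Gamma_iE\big)\le\frac\theta2\sum_mr_m\operatorname{tr}E_{mm}.$$
The right side equals $\theta[g(V)-g(V')]$. ∎

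**Theorem 1 (Loss of affine strategies).** *For the team (1)–(4) under Assumptions 1,*
$$J^{\rm aff}\le\frac{1+\sqrt{\kappa_R\kappa_\Lambda}}2\,J^o.$$

*Proof.* Fix $\mu\in\mathcal P_n$ and $\varepsilon>0$.

*Step 1: nested observations.* Put
$$\theta_0=\frac{\sum_i\lambda_i}{\min_mr_m},\qquad \theta_k=\theta_0(1+\varepsilon)^{-k}.$$
Let $M_0=0$, and let $M_{k+1}$ minimize $\theta_{k+1}a+b$ over $\{M\in\mathcal M:M\succeq M_k\}$. A subscript $k$ denotes evaluation at $M_k$.

Each $V_k$ has property $(P_{\theta_k})$. For $k=0$ this follows from the choice of $\theta_0$, and for $k\ge1$ it follows from Lemma 4. That lemma and minimality also give

$$\Delta\alpha_k:=\alpha_k-\alpha_{k+1}\ge0,\qquad \Delta b_k:=b_k-b_{k+1}\ge\theta_{k+1}(a_{k+1}-a_k)\ge0.\tag{15}$$

By part 3 of Lemma 4, (10) and (15),

$$\beta_k-\beta_{k+1}\le\theta_k(\Delta\alpha_k+a_{k+1}-a_k)-\Delta b_k\le\theta_k\Delta\alpha_k+\varepsilon\Delta b_k.\tag{16}$$

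Taking traces in (14) and summing over $m$ shows that the eigenvalues of each $\Gamma_iV_k$ tend to zero. Thus $0\le\beta_k\le f(V_k)\to0$. Summing (15) and (16) now gives
$$a_k\le\sum_{l<k}\frac{\Delta b_l}{\theta_{l+1}},\qquad \alpha_k\ge\sum_{l\ge k}\Delta\alpha_l,\qquad \beta_k\le\sum_{l\ge k}\theta_l\Delta\alpha_l+\varepsilon b_0.$$
With $\eta_l=\kappa_R/\theta_{l+1}-1$ and $\zeta_l=\kappa_\Lambda\theta_l-1$, it follows that

$$\Xi(M_k)\le\sum_{l<k}\eta_l\,\Delta b_l+\sum_{l\ge k}\zeta_l\,\Delta\alpha_l+\varepsilon\kappa_\Lambda b_0.\tag{17}$$

*Step 2: a random stopping index.* The product $(1+\eta_l)(1+\zeta_l)=(1+\varepsilon)\kappa_R\kappa_\Lambda$ does not depend on $l$. Write it as $(1+2c)^2$ with $c>0$, and put
$$p_l=\frac c{\max\{c,\zeta_l\}}.$$
This sequence is nondecreasing and eventually equals one. Hence there is a bounded random index $\tau\ge0$ with $\mathbb P(\tau\le l)=p_l$.

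Clearly $p_l\zeta_l\le c$. We also have $(1-p_l)\eta_l\le c$. This needs proof only when $\zeta_l>c$ and $\eta_l>0$. In that case it is equivalent to $\eta_l\zeta_l/(\eta_l+\zeta_l)\le c$, which holds because
$$\frac{\eta_l\zeta_l}{\eta_l+\zeta_l}\le\frac{\sqrt{\eta_l\zeta_l}}2\le\frac{\sqrt{(1+\eta_l)(1+\zeta_l)}-1}2=c.$$

Average (17) over $k=\tau$ and use both parts of Lemma 3:
$$J^{\rm aff}-J(\mu)\le c\sum_l(\Delta b_l+\Delta\alpha_l)+\varepsilon\kappa_\Lambda b_0\le(c+\varepsilon\kappa_\Lambda)J(\mu).$$
As $\varepsilon\downarrow0$, we have $1+c\to(1+\sqrt{\kappa_R\kappa_\Lambda})/2$. Lemma 1 completes the proof. ∎

### B. Person-by-Person Optimality for Matched Weights

For matched weights, Theorem 1 gives $J^{\rm aff}=J^o$. This does not exclude other person-by-person optima, since by (6) the estimation cost is concave in the law of $z$. We now show that there are none.

Let $\mathbf r$ act on $\mathbb H_m$ as multiplication by $r_m$. Let $[\,\cdot\,]_{\rm d}$ denote the block diagonal part of an operator on $\mathbb H$.

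**Theorem 2 (Unique person-by-person optimum).** *Suppose Assumptions 1 hold with $R_m=r_mI$ and $\Lambda_i=\lambda_iI$. Then Problem 2 has exactly one solution, up to null sets. It is affine and team optimal. Under it, $Z$ is Gaussian with mean*

$$\bar u=-(\mathbf r+L_0^*L_0)^{-1}L_0^*\bar s^0\tag{18}$$

*and covariance $\Omega^{-1}$, where $\Omega$ is the unique bounded block diagonal solution, with $\Omega\succeq I$, of*

$$\Omega=I+\mathbf r^{-1}\Big[L_0^*L_0+\sum_{i=1}^N\lambda_iL_i^*\big(I+L_i\Omega^{-1}L_i^*\big)^{-1}L_i\Big]_{\rm d}.\tag{19}$$

*Proof.* Put $P_i=L_i^*L_i$. These operators are positive and of trace class.

*Step 1: existence.* By (K1) and (K2),
$$J(\mu)=\mathbb E_\mu q+\sum_mr_mD(\mu^m\|\mathbb W)+\sum_i\lambda_iI(z;y^i).$$
A minimizing sequence has bounded relative entropies. Along a subsequence, its densities therefore converge weakly in $L^1(\mathbb W)$, and the limit is again a product. The joint laws of $(z,y^i)$ then converge setwise. All three terms are lower semicontinuous under this convergence. Hence a team optimal strategy exists, and it solves Problem 2.

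*Step 2: a variational equation.* Take any solution of Problem 2, with input law $\mu$. Its filters are the conditional means under $\mu$. By (K2), when filter $i$ is held fixed, its cost on a signal $s$ is $\lambda_i\psi_i(s)$, where
$$\psi_i(s)=\tfrac12|s|^2-\mathbb E\log\rho_i\Big(B^i+\int_0^\cdot s\Big)$$
and $\rho_i$ is the density of the law of $y^i$ with respect to $\mathbb W$.

Let $\tilde s^i=\mathbb E[s^i|y^i]$, conditioning on the whole observation path. For $k\in L^2$, Bayes' formula and Jensen's inequality give
$$\frac{\rho_i(y+\int_0^\cdot k)}{\rho_i(y)}=\mathbb E\big[e^{\langle k,s^i\rangle}\,\big|\,y^i=y\big]\ge e^{\langle k,\tilde s^i(y)\rangle}.$$
Thus, for almost every value $s$ of $s^i$ and every $k$,

$$\psi_i(s+k)\le\psi_i(s)+\big\langle k,\,s-\mathbb E[\tilde s^i|s^i=s]\big\rangle+\tfrac12|k|^2.\tag{20}$$

Let $h\in\mathbb H_m$. Let $F$ be a smooth bounded function, with bounded gradient, of finitely many Wiener integrals of $z^m$. Write $\partial_hF$ for its derivative along the path $\int_0^\cdot h$. For small $|\varepsilon|$, the map $z^m\mapsto z^m+\varepsilon F\int_0^\cdot h$ is a diffeomorphism in finitely many coordinates. It changes the relative entropy by
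$$\mathbb E\big[\varepsilon FZ(h)+\tfrac12\varepsilon^2F^2|h|^2-\log(1+\varepsilon\partial_hF)\big].$$
By (K1), the image law is an admissible deviation for controller $m$.

Define
$$e_i(k)=Z(k)-\mathbb E[Z(k)|y^i],\qquad \chi(h)=Z(\mathbf rh)+\langle L_0h,s^0\rangle+\sum_i\lambda_ie_i(P_ih).$$
By (5) and (20), the deviation changes the cost by at most
$$\varepsilon\,\mathbb E[F\chi(h)-r_m\partial_hF]+O(\varepsilon^2).$$
Both signs of $\varepsilon$ are allowed, so the coefficient of $\varepsilon$ vanishes. Taking $F=1$ gives (18).

Put $\sigma(h)=r_m^{-1}\mathbb E[\chi(h)|z^m]$ for $h\in\mathbb H_m$, and extend $\sigma$ linearly to $\mathbb H$. By independence and truncation,

$$\mathbb E[F\sigma(h)]=\mathbb E\,\partial_hF,\qquad h\in\mathbb H,\tag{21}$$

for every smooth function $F$, with bounded gradient, of finitely many Wiener integrals of $z$ and the $B^i$.

*Step 3: covariance inequalities.* Let $\Omega,V,V_i$ now denote the covariance operators of $\sigma,Z,e_i$. They are bounded, and $\Omega$ and $V$ are block diagonal. By (21), $\mathbb E\sigma(h)=0$ and $\mathbb E[\sigma(h)Z(k)]=\langle h,k\rangle$. By the Cauchy–Schwarz inequality, $\Omega$ has a bounded inverse. The variables
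$$Y(k)=Z(k)-\mathbb EZ(k)-\sigma(\Omega^{-1}k)$$
are orthogonal to every $\sigma(h)$, and their covariance is $\Delta_0:=V-\Omega^{-1}\succeq0$.

Write $B^i(k)=\int_0^T\langle k,dB^i\rangle$ and put $\sigma_i(h)=\sigma(h)-B^i(L_ih)$. Shifting $z$ by $\int_0^\cdot h$ and $B^i$ by $-\int_0^\cdot L_ih$ leaves $y^i$ unchanged. Hence (21) and Gaussian integration by parts give $\mathbb E[\sigma_i(h)|y^i]=0$, and so $\mathbb E[\sigma_i(h)e_i(k)]=\langle h,k\rangle$. The covariance of $\sigma_i$ is $\Omega+P_i$. Projecting $e_i$ onto the variables $\sigma_i(h)$ therefore gives
$$\Delta_i:=V_i-(\Omega+P_i)^{-1}\succeq0.$$
Finally, $B^i(L_ih)+Z(P_ih)$ is a function of $y^i$ by (5). Consequently

$$\mathbb E[\sigma(h)e_i(k)]=\langle h,k\rangle-\langle P_ih,V_ik\rangle.\tag{22}$$

*Step 4: the law is Gaussian.* For $h\in\mathbb H_m$, the variable $Y(h)$ is a function of $z^m$. Thus $\mathbb E[\chi(h)Y(h)]=r_m\mathbb E[\sigma(h)Y(h)]=0$. Expanding with (22) yields
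$$\Big\langle h,\Big[(\mathbf r+P_0)\Delta_0+\sum_i\lambda_iP_i\Delta_i(I+P_i\Omega^{-1})\Big]h\Big\rangle=0.$$
Sum over orthonormal bases of the spaces $\mathbb H_m$:
$$\operatorname{tr}(\mathbf r\Delta_0)+\operatorname{tr}(P_0\Delta_0)+\sum_i\lambda_i\operatorname{tr}\big(\Delta_i(P_i+P_i\Omega^{-1}P_i)\big)=0.$$
Every term is nonnegative, so $\Delta_0=0$ and $Y=0$. Equation (21) then gives
$$\mathbb E\big[(Z(h)-\mathbb EZ(h))\,\varphi(Z(h))\big]=\langle h,\Omega^{-1}h\rangle\,\mathbb E\varphi'(Z(h))$$
for all smooth $\varphi$ with bounded derivative. By Stein's characterization, every $Z(h)$ is Gaussian. Hence $\mu$ is Gaussian, and the strategy is affine by (K3).

*Step 5: uniqueness.* Gaussian conditioning gives $V_i=(\Omega+P_i)^{-1}$. For $h,k\in\mathbb H_m$, equation (22) gives
$$r_m\langle h,\Omega k\rangle=\mathbb E[\chi(h)\sigma(k)]=\Big\langle h,\Big[\mathbf r+P_0+\sum_i\lambda_i(P_i-P_iV_iP_i)\Big]k\Big\rangle.$$
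By the Woodbury identity, this is (19). In particular, $\Omega\succeq I$.

Let $\mathcal T(\Omega)$ be the right side of (19). The map $\mathcal T$ is monotone, and $\mathcal T(c\Omega)\preceq c\,\mathcal T(\Omega)-(c-1)I$ for $c\ge1$. Given two solutions, let $c$ be the least number with $\Omega'\preceq c\Omega$. If $c>1$, then
$$\Omega'\preceq c\Omega-(c-1)I\preceq\Big(c-\frac{c-1}{\|\Omega\|}\Big)\Omega,$$
a contradiction. So $\Omega'\preceq\Omega$, and equality follows by symmetry. The law $\mu$ is thus unique, and it determines all the strategies. ∎

In particular, for matched weights the optimal filters are affine and their conditional error covariances are deterministic. We do not assert that they have finite-dimensional realizations.

## V. Applications in Filtering and Control

### A. Steering towards a Lattice

The following example adapts the quantization strategies of [4], [5] to the present setting.

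**Theorem 3 (Sharpness).** *For every $\kappa_R,\kappa_\Lambda\ge1$ there are scalar teams with $K=N=1$, satisfying Assumptions 1 and indexed by $L>0$, such that*
$$\lim_{L\to\infty}\frac{J^{\rm aff}}{J^o}=\frac{1+\sqrt{\kappa_R\kappa_\Lambda}}2.$$
*If $\kappa_R\kappa_\Lambda>1$ and $L$ is large, the team has an affine person-by-person optimal strategy that is not team optimal.*

*Proof.* Put $\kappa=\sqrt{\kappa_R\kappa_\Lambda}$, $r=\sqrt{\kappa_\Lambda/\kappa_R}$ and $\ell=e^{L/r}$. Then $\kappa_Rr=\kappa_\Lambda/r=\kappa$. Take $T=4$, $x_0=0$, $A=H=H_T=0$, and the following coefficients.

| Time | $G$ | $C$ | $R$ | $\Lambda$ |
|---|---|---|---|---|
| $[0,1)$ | $\ell e^L$ | $0$ | $\kappa_Rr$ | $1$ |
| $[1,2)$ | $\ell$ | $0$ | $r$ | $1$ |
| $[2,3)$ | $0$ | $1/\ell$ | $r$ | $1$ |
| $[3,4]$ | $0$ | $1$ | $r$ | $\kappa_\Lambda$ |

Let $X_1=z(1)$, $X_2=z(2)-z(1)$ and $w=e^LX_1+X_2$, so that $x(t)=\ell w$ for $t\ge2$. The increments of $y$ on the last two intervals are $Y_1=w+\xi_1$ and $Y_2=\ell w+\xi_2$, with independent standard Gaussian noises. They are sufficient statistics for $w$.

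Let $D_1$ and $D_{12}$ be the relative entropies of the laws of $X_1$ and $(X_1,X_2)$ with respect to the standard Gaussian laws. By (K1), (K2) and data processing,

$$J(\mu)\ge rD_{12}+(\kappa-r)D_1+I(w;Y_1)+\kappa_\Lambda I(w;Y_2|Y_1).\tag{23}$$

Equality holds if the density of $\mu$ is a function of $(X_1,X_2)$. The implied constants below depend only on $\kappa_R$ and $\kappa_\Lambda$.

*Affine strategies.* We show that $J^{\rm aff}\ge(1+\kappa)L-O(\log L)$. It suffices to consider affine strategies of cost at most $(1+\kappa)L$. For these, (1) gives $\mathbb EX_2^2=O(L)$.

Write $\operatorname{Var}w=e^{2sL}$. Since $w$ is Gaussian,
$$I(w;Y_1)\ge s^+L,\qquad I(w;Y_2|Y_1)=\frac12\log\Big(1+\frac{\ell^2e^{2sL}}{1+e^{2sL}}\Big)\ge\Big(\frac1r+\min\{s,0\}\Big)^+L-O(1).$$
Data processing through $w$ gives $D_{12}\ge(1-s)^+L-O(1)$. Moreover, $e^L\sqrt{\operatorname{Var}X_1}\le e^{sL}+O(\sqrt L)$, so $D_1\ge(1-s^+)^+L-O(\log L)$.

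The cost is therefore at least $L\Phi(s)-O(\log L)$, where
$$\Phi(s)=r(1-s)^++(\kappa-r)(1-s^+)^++s^++\kappa_\Lambda\Big(\frac1r+\min\{s,0\}\Big)^+.$$
This function is piecewise linear and tends to infinity at both ends. At its breakpoints $-1/r$, $0$ and $1$, its values are $1+\kappa$, $2\kappa$ and $1+\kappa$. Hence $\Phi\ge1+\kappa$.

*A nonlinear strategy.* Let
$$\vartheta_\tau(w)=\sum_{j\in\mathbb Z}(2\pi\tau)^{-1/2}e^{-(w-j)^2/(2\tau)}$$
be the periodic heat kernel. For $\tau\ge1$ it lies between two positive absolute constants. Use the control
$$u_t=(\log\vartheta_{2-t+\ell^{-2}})'\big(x(t)/\ell\big)\quad\text{on }[1,2),\qquad u_t=0\quad\text{otherwise}.$$
This is a bounded Lipschitz state feedback, so the solution is strong. By Itô's formula and Girsanov's theorem, its law has density
$$\frac{\vartheta_{\ell^{-2}}(w)}{\vartheta_{1+\ell^{-2}}(e^LX_1)}=O\big(\vartheta_{\ell^{-2}}(w)\big)=O(\ell).$$
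Thus $D_1=0$ and $rD_{12}\le L+O(1)$. It follows that $\mathbb Ew^2=O(e^{2L})$, and so $I(w;Y_1)\le L+O(1)$.

Under $\mathbb W$, the variable $w$ modulo one has a uniformly bounded density. Under the controlled law, its density is therefore $O(\vartheta_{\ell^{-2}})$. If $j$ is the integer nearest to $w$, then $\mathbb E(w-j)^2=O(\ell^{-2})$. Writing $\mathsf H$ for Shannon entropy, the chain rule gives
$$I(w;Y_2|Y_1)\le\mathsf H\big(j-\lfloor Y_1\rfloor\big)+\tfrac12\log\big(1+\ell^2\,\mathbb E(w-j)^2\big)=O(1).$$
Here the entropy is bounded because $j-\lfloor Y_1\rfloor$ is an integer variable with bounded second moment.

Equality holds in (23) for this law, so $J^o\le2L+O(1)$. Together with the affine lower bound and Theorem 1, this proves the limit.

*Person-by-person optimality.* On nondegenerate Gaussian laws of $(X_1,X_2)$, the right side of (23) is continuous and has compact sublevel sets. Take a minimizer, with its affine control and its conditional mean filter. The filter cannot improve.

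With this filter fixed, the estimation cost under any control is the expectation of a quadratic polynomial in $w$. Replacing the law of $(X_1,X_2)$ by the Gaussian law with the same first two moments preserves that expectation and does not increase $D_1$ or $D_{12}$. Reoptimizing the filter can only reduce the cost further, and the result is still at least the Gaussian minimum. So the controller cannot improve either.

This strategy has cost $J^{\rm aff}$, which exceeds $J^o$ when $\kappa>1$ and $L$ is large. ∎

**Remark 2.** Theorem 1 does not extend to a random initial state observed by the controller. Take $\kappa_\Lambda=1$ and start the example at time $1$, with $x(1)\sim\mathcal N(0,\ell^2e^{2L})$. The remaining weights are constant scalars, hence matched. The affine lower bound still holds, and the nonlinear strategy is still available. The ratio therefore comes arbitrarily close to $(1+1/r)/2$ or exceeds it, and $r>0$ may be arbitrarily small.

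### B. A Steered Brownian Motion Observed by Many Filters

Consider the scalar system
$$dx=u\,dt+dW,\qquad x_0=0,\qquad dy^i=c_ix\,dt+dB^i,$$
with constant gains $c_i$, constant weights $r,\lambda_i$ and no state cost. Theorem 2 applies for all values of these parameters.

Here $L_i=c_i\mathcal L$, where $\mathcal L$ is integration from $0$. The operator $\mathcal L^*\mathcal L$ has eigenfunctions and eigenvalues
$$h_k(t)=\sqrt{2/T}\,\cos\big((k-\tfrac12)\pi t/T\big),\qquad \gamma_k=\frac{T^2}{(k-\frac12)^2\pi^2},\qquad k\ge1.$$
Equation (19) is solved by $\Omega h_k=\omega_kh_k$, where $\omega_k\ge1$ is the unique root of
$$r\Big(1-\frac1{\omega_k}\Big)=\sum_{i=1}^N\frac{\lambda_ic_i^2\gamma_k}{\omega_k+c_i^2\gamma_k}.$$
Thus the optimal controller, among all admissible ones, makes the coefficients $\int_0^Th_k\,dx$ independent centered Gaussian variables with variances $1/\omega_k$. By (K1) and (K2), the optimal pay-off is
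$$J^o=\frac12\sum_{k\ge1}\Big[r\Big(\frac1{\omega_k}-1+\log\omega_k\Big)+\sum_{i=1}^N\lambda_i\log\Big(1+\frac{c_i^2\gamma_k}{\omega_k}\Big)\Big].$$

## VI. Conclusions and Future Work

For the teams (1)–(4) under Assumptions 1, the worst-case ratio of the affine value to the team value is exactly $(1+\sqrt{\kappa_R\kappa_\Lambda})/2$. Person-by-person optimality implies team optimality throughout the class with given bounds $\kappa_R,\kappa_\Lambda$ if and only if both bounds equal one. The following questions remain open.

**(F1)** Is there a comparable bound when the controllers have separate measurement noise, or observe the $y^i$? Our proof needs the conditional laws $\mu_S$ to remain admissible, which may fail in those cases.

**(F2)** What is the sharp factor when the pay-off has cross terms between the errors of different filters, as in [1]? The optimal filters are then no longer conditional means.

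**(F3)** How large can the ratio be under an average-cost criterion, for time-invariant plants with constant matrix weights? The examples of Theorem 3 are time-varying.
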